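# Stable but inefficient: sharp bounds for channel swapping in random multi-user networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed algorithms for channel allocation, such as the CSM-MAB algorithm of Avner and Mannor, aim at a configuration in which no two users wish to swap channels. We determine how much reward this goal secures when $N$ users share $N+d$ channels and the mean rewards are independent and uniform. Without spare channels, the worst stable configuration falls short of the optimum by $(1+o(1))\sqrt{N\ln N}$ per time slot. There are $\sqrt{N!}\,e^{o(N)}$ stable configurations, and almost all of them fall short by $(1+o(1))\sqrt N$. We find all three quantities for every $d\le N^{1-\kappa}$, with $\kappa>0$ fixed, and also for protocols that allow cyclic exchanges among up to $r$ users. The worst case has a phase transition, which for pairwise swaps occurs at $d=2\sqrt{N/(e\ln N)}$.

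## 1 Introduction

In a wireless network without a controller, the users have to divide the spectrum among themselves. A channel that serves one user well may serve another poorly, and the users have few ways of telling each other so. It is therefore common to settle for a local goal: an allocation that no small group can improve by trading. This paper measures what is given up by doing so.

### 1.1 Stability in multi-user bandits

Avner and Mannor [1] model such a network as a multi-armed bandit shared by $N$ users. Their algorithm lets a user propose a swap to one other user, or move to a vacant channel. Its target is a *Stable Marriage Configuration* (SMC), in which no swap benefits both parties.

Their analysis concerns stability alone. Their experiments suggest more, since the reward is often close to optimal when there are spare channels. They also observe that SMCs are numerous, counting 305 in a network with ten users and twelve channels. How good a reward guarantee follows from stability, and how much do spare channels help?

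### 1.2 From stability to reward

We answer both questions, with sharp leading constants, for the "random" reward model of [1]. The table shows the reward lost per slot, up to a factor $1+o(1)$.

| Spare channels | Worst SMC | Almost every SMC |
|---|---|---|
| $d\ll\sqrt{N/\ln N}$ | $\sqrt{N\ln N}$ | $\sqrt N$ |
| $2\sqrt{N/(e\ln N)}\le d\ll\sqrt N$ | $N/d$ | $\sqrt N$ |
| $\sqrt N\ll d\le N^{1-\kappa}$ | $N/d$ | $N/(2d)$ |

Stability can thus be converted into a reward guarantee, and the middle column is the best one possible. Our theorems also cover the ranges between the rows, and they count the SMCs.

A natural way to strengthen the protocol is to allow cyclic exchanges among up to $r$ users. We solve this case too. Without spare channels, the worst and typical losses become $(N\ln N)^{1/r}$ and $N^{1/r}$. Both remain polynomial in $N$ for every fixed $r$.

### 1.3 Previous work

The algorithm of [1] was developed further in [2] and by Darak and Hanawal [3], whose guarantees also concern reaching a stable configuration. Bistritz and Leshem [4] pursue the optimal assignment directly, which does not tell us what stability alone implies.

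In economics, our setting is known as house allocation. Damamme et al. [5] study the welfare reached by swaps, in the worst case and in simulations. For random preferences, Knuth [6] analyzes serial dictatorship, whose loss is logarithmic. Che and Tercieux [7] show that Pareto efficient allocations have vanishing loss per agent. Pareto efficiency excludes exchanges of every size, so it is a stronger requirement than ours. For $d=0$, the expected loss of the optimal assignment tends to $\pi^2/6$ [8].

The closest results that we know of are first moment calculations. Pittel [9] finds the expected number of exchange-stable matchings in the marriage and roommates models, and shows that their variance is exponentially large. For the random travelling salesman problem, Engels and Manthey [10] bound the length of 2-optimal tours from above, and Manthey and van Rhijn [11] bound their expected number. Our upper bounds for $r=2$ and $d=0$ are calculations of the same kind. To our knowledge, the matching lower bounds and the dependence on $d$ and $r$ are new.

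We borrow two further ideas. Frieze [12] used concentration to amplify a weak second moment bound. The choice of individual losses in Section 4.2 is an instance of Edmonds' min-max theorem for polymatroids [13].

## 2 Model and formulation

### 2.1 System and users

There are $N$ users and $K=N+d$ channels. User $n$, when alone on channel $k$, earns a Bernoulli reward with mean $\mu_{n,k}$. The means are independent and uniform on $[0,1]$. We call $x_{n,k}=1-\mu_{n,k}$ her *loss* on that channel. A *configuration* is an injective map $\pi$ from users to channels.

Throughout, an integer $r\ge2$ and a constant $\kappa>0$ are fixed, $0\le d\le N^{1-\kappa}$, and $N\to\infty$. We write "whp" for "with probability tending to one", and $\tilde O$ hides powers of $\ln N$. For a vector $z$ and a set $A$, let $z(A)=\sum_{n\in A}z_n$. Three scales recur:
$$\rho=N^{1/r},\qquad S=(N\ln N)^{1/r},\qquad \theta=\frac{\rho\ln^2N}{N}.$$
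Note that $(N\theta)^r=\tilde O(N)$ and $(N\theta)^{r-1}=\tilde O(N/\rho)$.

### 2.2 Reward maximizing solution

The loss of a configuration is $L(\pi)=\sum_nx_{n,\pi(n)}$, and its expected reward per slot is $N-L(\pi)$. By Lemma 1 below, the best configuration has expected loss at most $\ln(N+1)$. The losses in our theorems are at least a fixed power of $N$. Up to a factor $1+o(1)$, they therefore equal the regret per slot against the best configuration.

### 2.3 Stable solutions

User $n$ *envies* user $m$ if $x_{n,\pi(m)}<x_{n,\pi(n)}$.

**Definition 1.** A configuration is *$r$-stable* if

- (i) the envy digraph has no directed cycle of length at most $r$, and
- (ii) no user prefers a vacant channel to her own.

For $r=2$, condition (i) is the definition of an SMC in [1]. Condition (ii) reflects the moves to vacant channels that the algorithm of [1] makes, and it is explicit in [3]. We include it unless stated otherwise. Proposition 1 treats condition (i) alone.

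### 2.4 Goal

We seek the largest loss $L_{\max}$ of an $r$-stable configuration, the number $Z$ of such configurations, and the loss of a typical one.

## 3 Constructing poor stable configurations

Stability is fragile, since changing one user's rewards can set off a long chain of exchanges. This prevents a direct use of concentration inequalities. Our construction starts from an efficient stable configuration and makes it worse by rotating channels along many short cycles. A cycle that causes trouble can then be undone without disturbing the others.

### 3.1 The starting configuration

Order the users uniformly at random, and let each in turn take her best remaining channel. The result is $r$-stable, because a user can envy only her predecessors. Rename the channels so that user $n$ holds channel $n$. Let
$$u_n=x_{n,n},\qquad D=\{(n,k):x_{n,k}<u_n\}.$$
No entry of $D$ lies in a vacant channel. The first lemma says that this procedure uses up very little randomness.

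**Lemma 1.** *There is an $N\times K$ matrix $Y$, independent of $D$, with $Y_{n,n}=0$ and all other entries independent and uniform on $[0,1]$, such that*
$$x_{n,k}=u_n+(1-u_n)Y_{n,k}\qquad\text{for all }(n,k)\notin D.$$
*Any $i\le r$ given entries in distinct rows all belong to $D$ with probability $\tilde O(N^{-i})$. Moreover, $\mathbb E\sum_nu_n\le\ln(N+1)$.*

The *cap* of user $n$ is $v_n=\min_{k>N}Y_{n,k}$, with $v_n=1$ if $d=0$. She prefers any channel $k$ with $Y_{n,k}<v_n$ to all the vacant ones.

### 3.2 Plans

A *plan* consists of a nonempty set $U$ of users and an interval $I_n\subseteq[0,\min(\theta,v_n)]$ for each $n\in U$. It may depend on the caps. Let $p_n>0$ be the length of $I_n$, and $b_n$ its right endpoint. The plan has *margin* $\gamma$ if
$$\frac{b(A)^r}{r}\le\sum_{n\in A}\ln(|U|p_n)-\gamma|A|\ln N\qquad\text{for all }A\subseteq U.\tag{1}$$
The left side measures how unlikely the group $A$ is to be stable. The sum on the right measures how many choices of channels it has.

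A configuration $\pi$ *follows* the plan if both of the following hold:

- Every user $n$ either *stays*, meaning $\pi(n)=n$, or belongs to $U$ and satisfies $Y_{n,\pi(n)}\in I_n$ and $x_{n,\pi(n)}\ge Y_{n,\pi(n)}$.
- At most $N^{1-\gamma/4}$ members of $U$ stay.

**Lemma 2.** *Fix $0<\gamma<1/r$. Condition on the caps, and fix a plan with margin $\gamma$. With probability $1-o(1)$, the number of $r$-stable configurations that follow the plan is at least*
$$|U|!\,\Big(\prod_{n\in U}p_n\Big)\exp\Big(-\frac{b(U)^r}{r}-o(N)\Big),$$
*and in particular is not zero. The error terms are uniform over caps and plans.*

All lemmas are proved in the appendices.

## 4 Analysis

Let $g(\alpha)=1-\alpha+\alpha\ln\alpha$, which decreases from $g(0)=1$ to $g(1)=0$. Define
$$M=\min_{0\le\alpha\le1}\Big\{(\alpha N\ln N)^{1/r}+\frac Nd\,g(\alpha)\Big\},$$
with $M=S$ when $d=0$.

**Theorem 1.** *Whp, $L_{\max}=(1+o(1))M$.*

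To interpret the formula, put $c=dS/N$. Separating $\alpha\ge1/2$ from $\alpha<1/2$ shows that $M=\Theta(\min(S,N/d))$. If $c\to0$, then $M\sim S$.

The minimum is attained at $\alpha=0$ exactly when $c\ge\max_\alpha\alpha^{1-1/r}(1-\ln\alpha)$. This maximum occurs at $\alpha=e^{-1/(r-1)}$, so
$$M=\frac Nd\quad\Longleftrightarrow\quad d\ge d^*=\frac r{r-1}\cdot\frac{N}{(eN\ln N)^{1/r}}.$$
At $d^*$ the minimizer jumps from $e^{-1/(r-1)}$ to $0$. Beyond this point, the vacant channels alone determine the worst loss to first order.

For the second result, let $H(a)=\sum_{j\ge1}\big(\frac1j-\frac1{j+a}\big)$ and
$$\Psi=\min_{\beta>0}\Big\{\Big(1-\frac1r\Big)\beta^{r/(r-1)}-N\ln\beta-NH(d/\beta)\Big\}.\tag{2}$$
From now on $\beta$ denotes the minimizer, which is unique (Section 4.3), and $s=\beta^{1/(r-1)}$.

**Theorem 2.** *Whp, $Z=N!\,e^{\Psi+o(N)}$. For every fixed $\epsilon>0$, whp all but a fraction $e^{-\Omega(N)}$ of the $r$-stable configurations satisfy $|L(\pi)-s|\le\epsilon s$.*

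The minimizer solves $s^r/N=1-(d/\beta)H'(d/\beta)$. For large $a$ we have $H(a)=\ln a+\gamma_E+o(1)$, where $\gamma_E$ is Euler's constant, and $H'(a)=1/a-1/(2a^2)+O(a^{-3})$. The two extreme regimes are therefore
$$\begin{aligned}
d\ll N^{1-1/r}:&\qquad s\sim N^{1/r},&& Z=(N!)^{1/r}e^{o(N)};\\
d\gg N^{1-1/r}:&\qquad s\sim \frac N{2d},&& Z=\Big(\frac{N}{e^{1+\gamma_E}d}\Big)^Ne^{o(N)}.
\end{aligned}$$

### 4.1 Restrictions imposed by stability

Stability limits the losses in two ways:

1. A group with a large total loss is likely to contain an envy cycle.
2. No user can lose more than she would on a vacant channel.

The next two lemmas quantify the first restriction.

**Lemma 3.** *Assign fixed, distinct channels to a set $A$ of users, and condition on their losses $x_n$ on these channels. If all $x_n\le\theta$, the probability that $A$ contains no envy cycle of length $r$ is at most $\exp(-x(A)^r/r+\tilde O(N/\rho))$.*

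**Lemma 4.** *Whp, in every configuration satisfying (i):*

- *(a) the users whose loss exceeds $\theta$ have total loss $O(\rho/(\ln N)^{1/r})$;*
- *(b) every set $A$ of users has total loss at most $(|A|\ln N)^{1/r}+o(S)$.*

For the second restriction, fix a set $V$ of $d$ channels and define its caps by $v_n=\min_{k\in V}x_{n,k}$. They have the same law as the caps of Section 3. In either case we put
$$w_n=-\ln(1-v_n)\ge v_n.$$
The $w_n$ are independent exponential variables of rate $d$, and are infinite if $d=0$.

There are at most $K^d=e^{o(N)}$ sets $V$. Hence a property of the caps that fails with probability $e^{-\Omega(N)}$ holds whp for all $V$ simultaneously.

### 4.2 Proof of Theorem 1

By passing to subsequences, we may assume that $c=dS/N$ converges in $[0,\infty]$. Fix a small $\epsilon>0$.

**Upper bound.** If $c\to0$, apply Lemma 4(b) to the set of all users. If $c\to\infty$, Chernoff's bound gives $\sum_nw_n\le(1+\epsilon)N/d$ for every $V$, and $M=N/d$.

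In the remaining case, fix $\alpha\in(0,1]$ and let $A=\{n:dw_n>\ln(1/\alpha)\}$. Since $\int_0^{\ln(1/\alpha)}te^{-t}dt=g(\alpha)$, Hoeffding's inequality shows that whp, for every $V$,
$$|A|\le(\alpha+\epsilon)N,\qquad w(A^c)\le(g(\alpha)+\epsilon)N/d.$$
Given an $r$-stable configuration, take $V$ to be its vacant set. Bound the loss of $A$ by Lemma 4(b), and that of $A^c$ by the caps:
$$L_{\max}\le S\Big((\alpha+\epsilon)^{1/r}+\frac{g(\alpha)+\epsilon}{c}+o(1)\Big).$$
Since $\alpha$ and $\epsilon$ are arbitrary, $L_{\max}\le(1+o(1))M$.

**Choosing target losses.** We now use the caps of Section 3. Let $\bar v_n=\min(v_n,\theta)$ and $f(A)=(|A|\ln N)^{1/r}$. Choose $z$ to maximize $\sum_nz_n$ subject to
$$0\le z_n\le\bar v_n\ \text{ for all }n,\qquad z(A)\le f(A)\ \text{ for all }A.$$
Call $A$ tight if $z(A)=f(A)$. The function $f$ is concave in $|A|$, so for tight sets $A$ and $B$,
$$z(A\cup B)\ge f(A)+f(B)-f(A\cap B)\ge f(A\cup B).$$
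The union $A^*$ of all tight sets is therefore tight. By maximality, $z_n=\bar v_n$ outside $A^*$. Thus
$$\sum_nz_n=f(A^*)+\sum_{n\notin A^*}\bar v_n.$$
We claim that whp
$$\sum_nz_n\ge(1-\epsilon)M,\qquad \max_nz_n=\tilde O(M/N).\tag{3}$$

Suppose that $c\to0$. We have $\mathbb P[v_n<2S/(\epsilon N)]\le2c/\epsilon\to0$ and $\theta\gg S/N$. So whp all but $\epsilon N/2$ users have $\bar v_n\ge2S/(\epsilon N)$. If $|A^*|<(1-\epsilon)N$, the users outside $A^*$ contribute at least $S$. Otherwise $f(A^*)\ge(1-\epsilon)S$. Also $z_n\le\theta=\tilde O(M/N)$, which gives (3).

Suppose instead that $c$ is bounded away from zero, so that $M=\Theta(N/d)$. Whp $\max_nw_n\le2\ln N/d=o(\theta)$. This gives the second part of (3), and also $\bar v_n=(1-o(1))w_n$ for all $n$. By the law of large numbers, the smallest $(1-\alpha)N$ of the $w_n$ sum to $(g(\alpha)+o(1))N/d$. The convergence is uniform in $\alpha$, because these sums are monotone and $g$ is continuous. Taking $\alpha=|A^*|/N$ gives the first part.

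**Realizing the targets.** Consider the plan
$$U=\Big\{n:z_n\ge\frac{M}{N\ln N}\Big\},\qquad I_n=[(1-2\epsilon)z_n,\,(1-\epsilon)z_n].$$
By (3), $z(U)\ge(1-2\epsilon)M$ and $N/|U|=\tilde O(1)$. Hence $\ln(|U|p_n)\ge\ln M-O(\ln\ln N)$. We check (1) in two cases.

- If $M\ge N^{(1-\epsilon/2)/r}$, we use $b(A)^r/r\le(1-\epsilon)|A|(\ln N)/r$.
- Otherwise, (3) gives $b(A)^r\le|A|\,\tilde O(M^r/N)=o(|A|)$, while $\ln M\ge\min(\kappa,1/r)\ln N-O(1)$.

In both cases the plan has margin $\gamma=\min(\kappa,\epsilon/r)/4$. By Lemma 2, whp some $r$-stable configuration follows it. Its loss is at least
$$(1-2\epsilon)\Big(z(U)-N^{1-\gamma/4}\max_nz_n\Big)\ge(1-4\epsilon-o(1))M.\qquad\blacksquare$$

### 4.3 Proof of Theorem 2

**An auxiliary distribution.** Let $\zeta(w)=\int_0^we^{-\beta t}dt=(1-e^{-\beta w})/\beta$. Given $w=(w_n)$, let $Q_w$ be the law of independent variables $y_n$ with densities $e^{-\beta t}/\zeta(w_n)$ on $[0,w_n]$. Expanding the logarithm in a series gives
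$$\varphi:=\mathbb E\ln\zeta(w_n)=-\ln\beta-\sum_{j\ge1}\frac{d}{j(d+j\beta)}=-\ln\beta-H(d/\beta).$$
As a function of $\beta$, this is convex with derivative $-\mathbb Ey_n$. The objective in (2) is therefore strictly convex, and its derivative passes from negative to positive values. At its unique minimizer,
$$s=N\,\mathbb Ey_n,\qquad \beta s=s^r,\qquad \Psi=(1-1/r)s^r+N\varphi.$$

We have $\mathbb P[y_n>t]\le e^{-\max(\beta,d)t}$. In the other direction, $w_n\ge1/(\beta+d)$ with probability at least $1/e$, and in that case the conditional mean of $y_n$ is at least $1/(2e(\beta+d))$. Hence
$$\frac{1}{2e^2(\beta+d)}\le\frac sN\le\frac1{\max(\beta,d)}.\tag{4}$$
It follows that $s\le\rho$, $\beta\le N/\rho$ and $s=\Theta(\min(\rho,N/d))$. It also follows that $Ny_n/s$ has exponential tails, uniformly in $N$.

Since $\zeta$ is increasing and concave with $\zeta(0)=0$, we have $|\ln\zeta(w_n)-\ln\zeta(1/d)|\le|\ln(dw_n)|$ for $d\ge1$. The right side also has uniformly exponential tails. For $d=0$, $\zeta(w_n)$ is constant. Bernstein's inequality now gives, for fixed $\delta,\epsilon>0$,
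$$\mathbb P\Big[\Big|\sum_n\ln\zeta(w_n)-N\varphi\Big|>\delta N\Big]\le e^{-\Omega(N)},\qquad 
\mathbb P\Big[\Big|\sum_ny_n-s\Big|>\epsilon s\Big]\le e^{-\Omega(N)}.\tag{5}$$

**Upper bound.** Whp every $r$-stable configuration obeys Lemma 4(a), and every $V$ satisfies $\sum_n\ln\zeta(w_n)\le N(\varphi+\delta)$. It suffices to count configurations with these two properties.

Fix $V$ and one of the $N!$ configurations that leave it vacant. Condition on the caps and on the users' own losses. Let $t$ be the total loss, and $t'$ the total over users with loss at most $\theta$. Then $\beta(t-t')=o(N)$. By Lemma 3 and Young's inequality $t'^r/r\ge\beta t'-(1-1/r)s^r$, condition (i) has probability at most
$$\exp\big(-\beta t+(1-1/r)s^r+o(N)\big).$$
Condition (ii) confines the loss of user $n$ to $[0,w_n]$. The integral of $e^{-\beta t}$ over this box, restricted to $t$ in a set $J$, equals $Q_w[\sum_ny_n\in J]\prod_n\zeta(w_n)$.

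Now average over the caps and sum over configurations. The expected number of counted configurations with loss in $J$ is at most
$$N!\,e^{\Psi+\delta N+o(N)}\,\mathbb P\Big[\sum_ny_n\in J\Big].\tag{6}$$
Taking $J=[0,\infty)$ and using Markov's inequality gives the upper bound on $Z$.

**Lower bound.** Use the caps of Section 3, and draw $y$ from $Q_w$, independently of everything else given $w$. We round $y$ to obtain a plan.

Let $q=1-1/\ln N$ and $J_i=(q^{i+1},q^i]$. Let $i_0$ be the least index with $q^{i_0}\le s/(N\ln^4N)$. If $y_n\in J_i$, give user $n$ the label $\iota_n=\min(i,i_0)$. Put $U=\{n:\iota_n<i_0\}$ and $I_n=J_{\iota_n+2}$. Call the label vector $\iota$ *regular* if
$$N-|U|\le\frac N{\ln^{3/2}N},\qquad \max_nq^{\iota_n}\le\theta,$$
$$\Big|\sum_{n\in U}q^{\iota_n}-s\Big|\le\frac s{\sqrt{\ln N}},\qquad N^{r-2}\sum_{n\in U}q^{r\iota_n}\le\sqrt{\ln N}.$$

The labels are regular whp. For the first condition, (4) gives $w_n\ge s/(N\ln^2N)$ except with probability $1/\ln^2N$. When this holds, $\zeta(w_n)\ge\frac12\min(w_n,1/\beta)\ge s/(2N\ln^2N)$. Hence $\mathbb P[n\notin U]\le3/\ln^2N$, and Markov's inequality applies. The other three conditions follow from the exponential tails of $Ny_n/s$, by a union bound, Chebyshev's inequality and Markov's inequality respectively. The last of these uses $s^r\le N$.

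A regular vector of positive probability defines a plan, because $b_n<qy_n\le1-e^{-y_n}\le v_n$. Hölder's inequality gives
$$b(A)^r\le|A|^{r-1}\sum_{n\in U}b_n^r\le|A|\sqrt{\ln N},$$
while $\ln(|U|p_n)\ge\ln s-O(\ln\ln N)$. So the plan has margin $\min(\kappa,1/r)/2$.

Next,
$$Q_w(\iota)\le\prod_{n\in U}\frac{q^{-2}p_n\exp(-\beta q^{\iota_n+1})}{\zeta(w_n)}.$$
Use regularity, the bound $\zeta\le1/\beta\le1$, and (5). Whp, for every regular $\iota$,
$$\prod_{n\in U}p_n\ge Q_w(\iota)\,e^{s^r+N\varphi-o(N)}.$$
Also $|U|!=N!\,e^{-o(N)}$ and $b(U)^r=s^r+o(N)$. Whenever the conclusion of Lemma 2 holds for $\iota$, it therefore supplies at least $Q_w(\iota)\,N!\,e^{\Psi-o(N)}$ stable configurations.

By Markov's inequality, whp the regular vectors for which that conclusion holds have total $Q_w$-mass at least $1/2$. A configuration determines the label of every user who does not stay. There are $o(N/\ln N)$ other users, each with at most $N$ possible labels, so a configuration arises from at most $e^{o(N)}$ vectors. Summing over $\iota$ gives $Z\ge N!\,e^{\Psi-o(N)}$.

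**Typical loss.** Apply (6) with $J=\{t:|t-s|>\epsilon s\}$, and take $\delta$ smaller than half the exponential rate in the second bound of (5). Whp the number of $r$-stable configurations with loss in $J$ is at most $N!\,e^{\Psi-\Omega(N)}$. Dividing by the lower bound on $Z$ completes the proof. $\blacksquare$

Our last result concerns the definition of [1] taken literally.

**Proposition 1.** *If condition (ii) is dropped, then for every $d\le N^{1-\kappa}$, Theorems 1 and 2 hold with the values that $M$, $\Psi$ and $s$ take at $d=0$.*

*Proof.* For the lower bounds, use only the first $N$ channels. The upper bound on $L_{\max}$ is Lemma 4(b). The derivation of (6) applies to each of the $e^{o(N)}$ vacant sets with all $w_n=\infty$. $\blacksquare$

## 5 Discussion

In a random network, every SMC earns all but $(1+o(1))\sqrt{N\ln N}$ of a possible reward of about $N$. This supports the use of stability as a goal in [1]. When spare channels are few, however, no argument that uses only stability can improve this bound, even by a constant factor. Almost all SMCs then lose about $\sqrt N$, whereas letting the users choose in turn loses at most $\ln(N+1)$ in expectation.

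Our results describe the set of stable configurations, and do not say which of them CSM-MAB selects. They show that $o(\sqrt{N/\ln N})$ spare channels change neither the worst nor the typical loss to first order. If so few spare channels give an algorithm a much smaller loss in large networks, it must be selecting exponentially rare SMCs.

The range $d=N^{1-o(1)}$ remains open, as do exchange sizes $r$ that grow with $N$ and the clustered reward model of [1].

# Appendices

We use the inequalities of Harris and Janson [14, Chapter 2]. Select the elements of a finite set independently. Let $\mathcal F$ be a family of subsets, and say that a member *occurs* if all its elements are selected. Let $\lambda$ be the expected number of members that occur. Let $\Delta$ be the sum, over ordered pairs of distinct intersecting members, of the probability that both occur. Then
$$\prod_{F\in\mathcal F}\big(1-\mathbb P[F\text{ occurs}]\big)\le\mathbb P[\text{none occurs}]\le e^{-\lambda^2/(\lambda+\Delta)}\le e^{-\lambda+\Delta}.\tag{7}$$

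We also use two counting facts.

**(F1)** On $m$ vertices, any $j$ given arcs, with $1\le j<r$, lie in $O(m^{r-j-1})$ directed $r$-cycles. Indeed, $j$ arcs of such a cycle touch at least $j+1$ vertices.

**(F2)** If $0\le z_n\le\theta$, the sum of $\prod_{n\in C}z_n$ over the directed $r$-cycles $C$ on a set $A$ lies between $z(A)^r/r-\tilde O(1)$ and $z(A)^r/r$. Indeed, the terms of $z(A)^r$ with a repeated index contribute $O(N^{r-1}\theta^r)=\tilde O(1)$.

## A Proof of Lemma 1

Condition on the order, the resulting allocation, the values $u_n$ and the set $D$. The only information about an entry outside $D$ and the diagonal is that it exceeds $u_n$. These entries are therefore independent, and uniform on $(u_n,1)$ in row $n$. Rescale them to define $Y$, and use fresh uniform variables on $D$. The conditional law of $Y$ does not depend on the conditioning, which proves the first claim.

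The user in position $i$ chooses among $K-i+1$ channels. Her expected loss is $a_i=1/(K-i+2)$, and $\sum_ia_i\le\ln(N+1)$. Given the order and the rows of her predecessors, she envies a specified predecessor with probability $a_i$. She never envies a successor.

Given the order, the probability that $j$ entries in distinct rows lie in $D$ is thus at most the product of the corresponding $a_i$. Averaging over the order bounds it by
$$\frac{\ln^j(N+1)}{N(N-1)\cdots(N-j+1)}=\tilde O(N^{-j}).\qquad\blacksquare$$

## B Proof of Lemma 2

Let $\ell=\lceil\ln^2N\rceil$. Applying (1) to a singleton shows that $|U|\ge N^\gamma$. Remove fewer than $\ell$ users from $U$ so that $\ell$ divides $m=|U|$. The removed users will stay. This lowers the bound to be proved by a factor of at most $N^\ell=e^{o(N)}$, and (1) still gives
$$\frac{e^{b(A)^r/r}}{\prod_{n\in A}mp_n}\le(2N^{-\gamma})^{|A|}\qquad\text{for all }A\subseteq U.\tag{8}$$
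The first $N$ columns of $Y$ and the set $D$ are independent of the caps, so the conditioning does not affect them.

**Step 1: permutations with short cycles.** Let $\mathcal C$ be the set of permutations of $U$ whose cycles all have length $\ell$. Then
$$|\mathcal C|=\frac{m!}{\ell^{m/\ell}(m/\ell)!}\ge m!\,m^{-m/\ell}=m!\,e^{-o(N)}.$$
We claim that for fixed $\sigma\in\mathcal C$ and uniform $\tau\in\mathcal C$,
$$\mathbb P[\tau=\sigma\text{ on }A]\le(12/m)^{|A|}.\tag{9}$$

Generate $\tau$ by placing the users at random on a fixed union of $\ell$-cycles. The arcs $n\to\sigma(n)$ with $n\in A$ form paths and $\ell$-cycles. Reveal the positions of their vertices one component at a time. Each vertex other than the first of its component must land in a prescribed position. There are $j\ge|A|(1-1/\ell)$ such vertices, and at most $2j$ vertices in all.

If $j\le m/4$, each prescribed landing has probability at most $2/m$. Otherwise their joint probability is at most $1/j!\le(4e/m)^j$. In both cases it is at most $(4e/m)^{|A|}m^{|A|/\ell}$. Since $m^{1/\ell}\to1$, this proves (9).

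**Step 2: first moment.** Call an entry $(n,k)\in U\times U$ *low* if $Y_{n,k}\le b_n$. Diagonal entries are always low. An *obstruction* of $\sigma$ is a set of entries
$$\{(n_1,\sigma(n_2)),\,(n_2,\sigma(n_3)),\,\dots,\,(n_j,\sigma(n_1))\},$$
where $2\le j\le r$ and $n_1,\dots,n_j\in U$ are distinct. It occurs if all its entries are low.

Call $\sigma$ *good* if $Y_{n,\sigma(n)}\in I_n$ for all $n\in U$ and no obstruction of $\sigma$ occurs. These two requirements involve disjoint entries. Let $G$ be the number of good members of $\mathcal C$, and put
$$P=e^{-b(U)^r/r}\prod_{n\in U}p_n.$$

By (F2), the obstructions with $r$ off-diagonal entries have total probability at most $b(U)^r/r$. Every other obstruction has $i$ off-diagonal entries for some $1\le i<r$; the value $i=0$ is impossible because $\ell>r$. A diagonal entry determines the next user in the cycle, so there are $O(N^i)$ such obstructions. Their total probability is $O((N\theta)^{r-1})=\tilde O(N/\rho)$.

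Each obstruction has probability at most $\theta$, and $\theta\cdot\tilde O(N)=\tilde O(N/\rho)$. The lower bound in (7), with $\ln(1-t)\ge-t-t^2$ for small $t$, yields
$$\mathbb EG\ge|\mathcal C|\,P\,e^{-\tilde O(N/\rho)}.\tag{10}$$

**Step 3: second moment.** Suppose that $\sigma$ and $\tau$ agree exactly on $A$. Their interval requirements hold together with probability $\prod_{U}p_n^2/\prod_Ap_n$.

Let $\mathcal F$ consist of the obstructions of size $r$, of $\sigma$ or of $\tau$, that avoid all entries $(n,n)$, $(n,\sigma(n))$ and $(n,\tau(n))$. These obstructions are independent of the interval requirements. By (F1), we have discarded only $O(N^{r-1})$ obstructions of size $r$.

If an obstruction belongs to both permutations, its set $B$ of users satisfies $\sigma(B)=\tau(B)$. Either $B\subseteq A$, or $B$ contains two distinct users $n$ and $\sigma^{-1}\tau(n)$. The second case allows only $O(N^{r-1})$ choices. So (F2) gives
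$$\lambda\ge\frac{2b(U)^r}{r}-\frac{b(A)^r}{r}-\tilde O(1).$$
Also $\lambda=\tilde O(N)$. Applying (F1) to each of the two permutations,
$$\Delta\le\lambda\cdot O\Big(\sum_{j=1}^{r-1}N^{r-j-1}\theta^{r-j}\Big)=\tilde O(N/\rho).$$
By (7),
$$\mathbb P[\sigma\text{ and }\tau\text{ are good}]\le P^2\,e^{\tilde O(N/\rho)}\,\frac{e^{b(A)^r/r}}{\prod_{n\in A}p_n}.$$
Combining this with (8), (9) and (10), and using $\gamma<1/r$,
$$\frac{\mathbb EG^2}{(\mathbb EG)^2}\le e^{\tilde O(N/\rho)}\sum_{A\subseteq U}(24N^{-\gamma})^{|A|}\le e^{O(N^{1-\gamma})}.$$
The Paley–Zygmund inequality now shows that the event $\mathcal E=\{G\ge\mathbb EG/2\}$ has probability at least $e^{-O(N^{1-\gamma})}$.

**Step 4: amplification.** Let $X$ be the least number of rows of $Y$ that must be changed, keeping the diagonal zero, to obtain a matrix in $\mathcal E$. Changing one row changes $X$ by at most one. The bounded differences inequality [15] gives
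$$\mathbb P[\mathcal E]=\mathbb P[X=0]\le e^{-2(\mathbb EX)^2/N}.$$
Hence $\mathbb EX=O(N^{1-\gamma/2})$, and whp $X\le N^{1-\gamma/3}$.

Choose a nearest matrix $Y'\in\mathcal E$ as a function of $Y$. Let $\mathcal G$ be the set of permutations that are good for $Y'$. Then $|\mathcal G|\ge m!\,P\,e^{-o(N)}$, and the pair $(Y,\mathcal G)$ is independent of $D$.

**Step 5: the entries of $D$.** By Chernoff's bound, whp every row of $Y$ has at most $2N\theta$ entries of value at most $\theta$ in its first $N$ columns. Condition on such a $Y$, and fix $\sigma\in\mathcal G$.

A *seat* is a pair $(n,n)$, or a pair $(n,\sigma(n))$ with $n\in U$. A *hazard* is a cyclic sequence of seats $(n_1,k_1),\dots,(n_j,k_j)$, with distinct users and $1\le j\le r$, that has two properties:

- Each entry $(n_a,k_{a+1})$, with indices taken modulo $j$, lies in $D$ or has $Y$-value at most $\theta$.
- At least one of these entries lies in $D$.

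To count hazards, specify the $i\ge1$ steps whose entries lie in $D$. The seat following each such step has at most $2N$ choices. Every other seat has at most $4N\theta$ choices given its predecessor, since each channel belongs to at most two seats. By Lemma 1, the $i$ specified entries all lie in $D$ with probability $\tilde O(N^{-i})$.

The expected number of hazards is therefore $\tilde O((N\theta)^{r-1})=o(N^{1-\gamma})$. Apply Markov's inequality to the average over $\mathcal G$. Whp at least half of the members of $\mathcal G$ have at most $N^{1-\gamma}$ hazards.

**Step 6: repair.** Take such a $\sigma$. Undo each of its cycles that contains a user of a hazard, or a user whose row differs in $Y$ and $Y'$. The users of these cycles stay, as do the users outside $U$. Everyone else moves according to $\sigma$. Call the resulting configuration $\pi$.

At most $t=\ell(N^{1-\gamma/3}+rN^{1-\gamma})$ users belong to undone cycles, and $t+\ell\le N^{1-\gamma/4}$. A moving user has an unchanged row, so $Y_{n,\pi(n)}\in I_n$. She is in no hazard of length one, so $(n,\pi(n))\notin D$, and Lemma 1 gives $x_{n,\pi(n)}\ge Y_{n,\pi(n)}$. Thus $\pi$ follows the plan.

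Condition (ii) holds for staying users by construction, and for moving users because $b_n\le v_n$.

For condition (i), observe that a staying user envies only through entries of $D$. A moving user $n$ envies only through entries of $D$ or entries with $Y$-value at most $b_n$. Consider an envy cycle of length at most $r$.

- If it uses an entry of $D$, it is a hazard, so all its users stay. This contradicts the stability of the starting configuration.
- If it uses no entry of $D$, all its users move. It is then an obstruction of $\sigma$ that occurs in $Y'$, contradicting $\sigma\in\mathcal G$.

So $\pi$ is $r$-stable. Finally, each $\pi$ arises from at most $N^t=e^{o(N)}$ permutations $\sigma$, which gives the stated count. $\blacksquare$

## C Proof of Lemma 3

Given the users' own losses, the envy arcs are independent, and each arc leaving $n$ is present with probability $x_n$. Apply (7) to the directed $r$-cycles on $A$. By (F2), $\lambda\ge x(A)^r/r-\tilde O(1)$ and $\lambda=\tilde O(N)$. By (F1),
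$$\Delta\le\lambda\cdot O\big((N\theta)^{r-1}/N\big)=\tilde O(N/\rho).\qquad\blacksquare$$

## D Proof of Lemma 4

**(a)** For a large constant $C$ and $1\le m\le N$, let
$$h_m=\frac Cm\max\big\{\ln N,\ (m\ln N)^{1/r}\big\}.$$
Fix $m$ users and distinct channels for them, and suppose that all their losses are at least $h_m$. This requires $h_m\le1$, so $m\ge C\ln N$. Given these losses, their envy digraph contains a random digraph with independent arcs of probability $h_m$.

For the $r$-cycles of this digraph, $\lambda=\Theta((mh_m)^r)$. By (F1), $\Delta/\lambda=O((mh_m)^{r-1}/m)$. By (7), the probability that there is no $r$-cycle is at most
$$\exp\big(-\Omega(\min\{(mh_m)^r,\ m^2h_m\})\big)\le N^{-4m},$$
provided $C$ is large enough.

There are at most $(NK)^m\le N^{3m}$ choices of users and channels. So whp, in every configuration satisfying (i) and for every $m$, the $m$-th largest loss is less than $h_m$.

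For $m_0=\lceil N/\ln^2N\rceil$ we have $h_{m_0}<\theta$. The losses exceeding $\theta$ therefore sum to at most
$$\sum_{m\le m_0}h_m=O\big(\ln^2N+(m_0\ln N)^{1/r}\big)=O\big(\rho/(\ln N)^{1/r}\big).$$

**(b)** By (a), it suffices to consider sets $A$ in which every loss is at most $\theta$. For $|A|=j$, put
$$t_j=\big(j\ln N+N\ln^{2/3}N\big)^{1/r}\le(j\ln N)^{1/r}+o(S).$$
The function $t^r/r-Nt/\rho$ increases for $t\ge\rho$, and $t_j\ge\rho$.

Fix $A$ and its channels. By Lemma 3, the probability that all its losses are at most $\theta$, that they sum to at least $t_j$, and that it has no envy $r$-cycle is at most
$$e^{-t_j^r/r+Nt_j/\rho+o(N)}\int_{[0,\infty)^j}e^{-Nx(A)/\rho}\,dx=\Big(\frac\rho N\Big)^je^{-t_j^r/r+O(N\sqrt{\ln N})}.$$
There are at most $2^N(2N)^j$ choices of $A$ and its channels, and $\rho^j=e^{(j\ln N)/r}$. Summing over these choices and over $j$, the total probability is at most
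$$\exp\Big(-\frac{N\ln^{2/3}N}{r}+O\big(N\sqrt{\ln N}\big)\Big)=o(1).\qquad\blacksquare$$
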